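# Approximation thresholds for threshold voltage optimization with slew propagation

Claude

*Autonomous unpublished manuscript*

We determine how well the leakage power of a circuit can be minimized by assigning threshold voltages when the timer propagates slews. We assume that the delay and output slew of every timing edge are nondecreasing functions of its input slew and of the threshold voltage of its gate.

For circuits of depth $k\ge3$, the answer depends on how the timer merges signals. The approximation ratio is $k/2$ for path-based timing, and $k(k+1)/4$ if the timer keeps the worst slew at every gate. It is $2^{k-1}$ if the slews of early signals are discounted, under a slope condition that makes this timer monotone. One polynomial-time algorithm attains all three ratios, using the timer only as a pass/fail oracle.

Assuming the unique games conjecture, every smaller ratio is NP-hard to achieve for each fixed $k$. This holds even if all slew dependencies are affine and arbitrarily weak. The lower bounds allow arbitrary cell libraries, and the first two use unbounded fan-in.

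Additional Key Words and Phrases: $V_t$ optimization; leakage power; static timing analysis; slew propagation; hardness of approximation

## 1 INTRODUCTION

Lowering the threshold voltage ($V_t$) of a gate makes it faster and increases its leakage power. Since the footprint does not change, $V_t$ levels can be chosen at the very end of the design flow. At this stage a solution must be accepted by the sign-off timer, in which the delay of a gate depends on the slew (transition time) of the incoming signal.

Daboul, Held, Vygen, and Wittke [6] gave a primal-dual algorithm that works with such a timer. They proved an approximation ratio of $k$, the maximum number of gates on a path, under two assumptions. The first, A1, says that accelerating a gate never increases a delay. The second, A2, says that a path becomes faster only if one of its own gates is accelerated. They note that A2 follows from A1 for path-based timing, and that deviations tend to be small in practice.

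A graph-based timer does not satisfy A2. It merges the signals that reach a gate into one signal, so the slew on a critical path can come from a side input. Several merging rules are in use; see Blaauw, Zolotov, and Sundareswaran [3] and Vygen [19]. To our knowledge, no approximation guarantee was known for these timers.

Other theoretical work concerns the discrete time-cost tradeoff problem, in which delays do not depend on slews. Skutella [17] gave bicriteria algorithms. Svensson [18] ruled out constant ratios under the unique games conjecture (UGC). For depth $k$, Daboul, Held, and Vygen [5] obtained the ratio $k/2$ and, under the UGC, the lower bound $(k+2)/4$.

The algorithm in [5] builds on the rounding of fractional vertex covers in partite hypergraphs by Lovász [15] and by Aharoni, Holzman, and Krivelevich [1]. For general $k$-partite hypergraphs, Guruswami, Sachdeva, and Saket [11] showed that $k/2$ is optimal under the UGC. A proof of the UGC has recently been announced [16]. We state the conjecture as a hypothesis wherever we use it.

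## 2 OUR CONTRIBUTION

We remove assumption A2 and determine the price of doing so. For depth $k\ge3$ and the monotone delay model of Section 3, we obtain the following ratios.

| Timer | Ratio achieved, and optimal under the UGC and P ≠ NP |
|---|---|
| path-based | $k/2$ |
| worst slew | $k(k+1)/4$ |
| discounted slew, with slope condition (1) | $2^{k-1}$ |

Our results have the following features:

- The algorithm never inspects a delay function. It only asks whether an assignment meets the deadlines, and it does not relax them.
- If delays do not depend on slews, the three timers agree and the ratio $k/2$ applies. Our lower bounds hold for arbitrarily small positive slopes. Thus small deviations from A2 already change the order of growth of the best ratio.
- For worst-slew timing with slews that contract by a factor $\rho$ per gate, we also treat a small additive timing tolerance $\varepsilon$. Under the normalization of Section 5.1 and the UGC, the best ratio is $\Theta(k\min\{k,\log_{1/\rho}(1/\varepsilon)\})$.
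- If the timer keeps the slew of the latest signal, no finite ratio is possible at depth three unless P = NP.

The algorithm combines the rounding of [1, 5, 15] with the round-or-cut method of Carr et al. [4]. The main technical step is the quadratic lower bound. It uses slew merging to let $k(k+1)/2$ independent groups of gates act on one timing constraint in a circuit of depth $k$.

Section 3 defines the problem. Section 4 presents the algorithm, an example, the analysis, and the matching lower bounds. Section 5 discusses variants, and Section 6 concludes.

## 3 PRELIMINARIES

A circuit is an acyclic digraph, possibly with parallel edges. Its vertices are inputs, gates, and outputs. The inputs are the vertices without entering edges, and outputs have no leaving edges. The *layer* of a gate $g$ is the maximum number of gates on a path ending in $g$. The circuit has *depth* $k$ if all layers are at most $k$.

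An assignment $\varphi$ gives each gate a level in $\{1,\dots,z\}$, where level 1 is the fastest. For $z=2$ we call the levels *fast* and *slow*. The values $\mathrm{power}(g,i)$ are nonnegative integers, nonincreasing in $i$. We define
$$\mathrm{cost}(\varphi)=\sum_g\bigl(\mathrm{power}(g,\varphi(g))-\mathrm{power}(g,z)\bigr).$$

A signal is a pair $(a,s)$ of an arrival time and a slew $s\ge0$. Inputs emit $(0,0)$. An edge $e$ with head $v$ transforms $(a,s)$ into
$$(a_e,s_e)=\bigl(a+D_e(\varphi(v),s),\ S_e(\varphi(v),s)\bigr).$$
The functions $D_e$ and $S_e$ are nonnegative and nondecreasing in both arguments. If $v$ is an output, they depend only on $s$. In particular, we assume that the level of a gate does not affect the load seen by its drivers.

We consider three timers.

- The **path-based** timer propagates a signal along each path separately. The arrival time $a_v$ is the maximum over all paths from an input to $v$.
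- The **worst-slew** timer keeps one signal per vertex, with $a_v=\max_e a_e$ and $s_v=\max_e s_e$. The maxima range over the edges entering $v$.
- The **discounted-slew** timer (cf. [19]) has a rational parameter $\nu>0$. It keeps $a_v=\max_e a_e$ and $s_v=\max_e\bigl(s_e-\nu(a_v-a_e)\bigr)$.

For the discounted-slew timer we assume that
$$s\mapsto \nu D_e(i,s)+S_e(i,s)\ \text{ is 1-Lipschitz for all } e \text{ and } i. \tag{1}$$

An assignment is *feasible* if every output $v$ meets its deadline, $a_v\le T_v$. We assume that the all-fastest assignment is feasible, and we seek a feasible assignment of minimum cost. The total negative slack formulation of [6] is obtained by raising each $T_v$ to the all-fastest arrival time where necessary.

A ratio for the cost implies the same ratio for the total power. Our lower bounds have $\mathrm{power}(g,z)=0$, so they also apply to both objectives.

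## 4 $V_t$ OPTIMIZATION ALGORITHM

Call a timer *monotone* if lowering levels preserves feasibility. For a set $C$ of gates, let $\varphi_C$ agree with $\varphi$ on $C$ and equal 1 elsewhere. If $\varphi_C$ is infeasible, we call $C$ a *witness* for $\varphi$.

A timer has *profile* $p=(p_1,\dots,p_k)$, with positive integers $p_l$, if every infeasible assignment has a witness with at most $p_l$ gates in each layer $l$. Put
$$\tau(p)=\max\Bigl\{\tfrac12\sum_l p_l,\ \max_l p_l\Bigr\}.$$

We use variables $x_{g,i}$ that stand for the statement $\varphi(g)<i$. Let $c_{g,i}=\mathrm{power}(g,i-1)-\mathrm{power}(g,i)$ for $i\ge2$. For a budget $B$, the polytope $\mathcal Q_B$ is defined by
$$0=x_{g,1}\le x_{g,2}\le\dots\le x_{g,z}\le1\ \text{ for all } g,\qquad c\cdot x\le B, \tag{2}$$
$$\sum_g x_{g,\psi(g)}\ge1\quad\text{for every infeasible assignment }\psi. \tag{3}$$

For a monotone timer, a feasible assignment is faster than any infeasible $\psi$ on at least one gate. Hence $\mathcal Q_B$ is nonempty whenever $B$ is at least the optimum cost.

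We run the ellipsoid method on $\mathcal Q_B$ and pass every point that satisfies (2) to Algorithm 1.

```
1  φ ← rounding of x according to Lemma 2
2  if the timer accepts φ then return the solution φ
3  ψ ← φ
4  for each gate g do
5      if the timer rejects ψ with g set to level 1 then ψ(g) ← 1
6  return inequality (3) for ψ
```
Algorithm 1: Rounding or separating a point $x$

### 4.1 Example

The following instance shows why gates off the critical path must be considered. Let $0<\beta\le1$. There are two gates $f$ and $g$, the deadline is 2, and the edges are as follows.

| Edge | Delay | Output slew |
|---|---|---|
| input → $f$ | 0 | 1 if $f$ is slow, 0 if fast |
| $f\to g$ | 0 | $s$ |
| input → $g$ | 2 if $g$ is slow, $2-\beta$ if fast | 0 |
| $g\to$ output | $\beta s$ | 0 |

If both gates are slow, the path-based timer accepts. The worst-slew timer reports the arrival time $2+\beta$, and its critical path contains only $g$. An algorithm restricted to that path must accelerate $g$. Accelerating $f$ also suffices and may be cheaper by an arbitrary factor.

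### 4.2 Algorithm Analysis

**Theorem 1.** *For a monotone timer with a given profile $p$, a feasible assignment of cost at most $\tau(p)$ times the optimum can be computed in polynomial time with polynomially many feasibility queries.*

We first describe the rounding, which is a weighted form of a result in [1]. It applies to any partition of the gates into layers.

**Lemma 2.** *Let $x$ satisfy (2). In polynomial time one can find an assignment $\varphi$ with $\mathrm{cost}(\varphi)\le\tau(p)\,c\cdot x$ such that $\sum_{g\in C}x_{g,\varphi(g)}<1$ for every set $C$ with at most $p_l$ gates in each layer $l$.*

*Proof.* Write $\tau=\tau(p)$ and give layer $l$ the weight $p_l$. Add an empty layer of weight $2\tau-\sum_l p_l$. Now all weights are at most $\tau$, and their sum is $2\tau$.

Starting with one group per layer, merge the two lightest groups while there are more than three. This keeps all weights at most $\tau$. After adding empty groups if necessary, we have three groups whose weights $P_1,P_2,P_3$ are the side lengths of a possibly degenerate triangle. Thus there are unit vectors $e_1,e_2,e_3\in\mathbb R^3$ with $\sum_jP_je_j=0$.

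Let $\xi$ be uniform on the unit sphere and put $t_j=(1+\langle\xi,e_j\rangle)/(2\tau)$. By Archimedes' theorem, each $t_j$ is uniform on $[0,1/\tau]$. Moreover, $\sum_jP_jt_j=1$.

Let $\vartheta_j$ be the largest entry of $x$ that is smaller than $t_j$, which exists almost surely. Then $\sum_jP_j\vartheta_j<1$. For a gate $g$ in group $j$, set
$$\varphi(g)=\max\{i: x_{g,i}\le\vartheta_j\}.$$
We have $\Pr[\varphi(g)<i]=\Pr[t_j\le x_{g,i}]\le\tau x_{g,i}$. So the expected cost is at most $\tau\,c\cdot x$.

We can therefore enumerate all triples of entries of $x$ with $\sum_jP_j\vartheta_j<1$ and return the cheapest resulting assignment. For every set $C$ as in the statement, $\sum_{g\in C}x_{g,\varphi(g)}\le\sum_jP_j\vartheta_j<1$. □

*Proof of Theorem 1.* If Algorithm 1 stops in line 2, it returns a feasible assignment of cost at most $\tau(p)B$.

Otherwise the final $\psi$ is infeasible and has a witness $C$ that obeys the profile. Suppose $\psi(g)>1$ for some $g\notin C$. The assignment tested for $g$ in line 5 was feasible, and $\psi_C$ is at least as fast on every gate. This contradicts monotonicity. Hence $\psi=1$ outside $C$, and
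$$\sum_gx_{g,\psi(g)}\le\sum_{g\in C}x_{g,\varphi(g)}<1.$$
So line 6 returns an inequality that $x$ violates.

The inequalities (3) have coefficients 0 and 1. After polynomially many steps, the ellipsoid method [9] has therefore either produced a solution in line 2 or shown that $\mathcal Q_B$ is empty.

Binary search gives an integer $B$ such that we have a solution of cost at most $\tau(p)B$ and $\mathcal Q_{B-1}$ is empty. Since costs are integers, $B$ is a lower bound on the optimum. □

It remains to determine the profiles.

**Lemma 3.** *All three timers are monotone. The path-based timer has the profile $p_l=1$, the worst-slew timer has $p_l=k-l+1$, and the discounted-slew timer has $p_l=2^{k-l}$.*

*Proof.* For the path-based timer, monotonicity follows by induction along each path. The gates of a violated path form a witness.

For the other two timers, describe a signal by $(a,b)$ with $b=s+\nu a$, taking $\nu=0$ for worst slew. Both merging rules become $a_v=\max_ea_e$ and $b_v=\max_eb_e$. An edge acts by
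$$a_e=a+D_e(i,b-\nu a),\qquad b_e=\nu a+(\nu D_e+S_e)(i,b-\nu a).$$
Both expressions are nondecreasing in $i$ and $b$. They are also nondecreasing in $a$. This is immediate for $\nu=0$. For $\nu>0$ it follows from (1), which also implies that $\nu D_e$ is 1-Lipschitz. Monotonicity follows by induction in topological order.

Now let $\varphi$ be infeasible.

*Worst slew.* Starting at a violated output, follow edges that attain the maximum arrival time back to an input. Let $g_1,\dots,g_m$ be the gates of this path. From each $g_i$, follow edges that attain the maximum slew back to an input, and call this path $R_i$. Let $C$ consist of the gates of all $R_i$.

By induction along $R_i$, the slew at $g_i$ is no smaller under $\varphi_C$ than under $\varphi$. So the output is still violated. The path $R_i$ contains at most one gate of layer $l$, and it contains none unless $g_i$ has layer at least $l$. There are at most $k-l+1$ such indices $i$.

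*Discounted slew.* At each gate select one entering edge that attains $a_v$ and one that attains $b_v$. Start at the tail of a latest edge into a violated output, and let $C$ contain all gates reached backwards along selected edges. By induction, the values $(a,b)$ on $C$ are no smaller under $\varphi_C$ than under $\varphi$. So $C$ is a witness.

Unfold the backward search into a binary tree. Its nodes of layer $l$ have depth at most $k-l$, and none is an ancestor of another. Hence there are at most $2^{k-l}$ of them. □

**Corollary 4.** *For depth $k\ge3$, the algorithm has the ratio $k/2$ for path-based timing, $k(k+1)/4$ for worst slew, and $2^{k-1}$ for discounted slew under condition (1).*

### 4.3 Sharpness of the analysis

**Theorem 5.** *Assume the UGC, and fix $k\ge3$, $\rho>0$, and $\nu>0$. For each of the three timers, it is NP-hard to achieve any constant ratio smaller than that of Corollary 4 on circuits of depth $k$. This holds even if $z=2$ and all $D_e$ and $S_e$ are affine in $s$, with slopes in $[0,\rho]$ that do not depend on the level.*

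We may assume that $\rho$ is rational and at most $1/2$. For the first two timers, scaling all delays and deadlines by a common positive factor preserves feasibility. In those cases we only have to control the slopes of the functions $S_e$.

#### 4.3.1 Path-based timing

Under the UGC, minimum-weight vertex cover in $k$-uniform $k$-partite hypergraphs with a given partition is NP-hard to approximate within any constant below $k/2$ [11]. Take such a hypergraph without isolated vertices. Number its hyperedges $1,\dots,m$ and put $M=2m^2$. Create one gate per vertex, with its weight as the cost of acceleration.

For hyperedge $r$, add a path of $k+1$ new edges from the input through its gates, in the order of the parts, to the output. All these edges have output slew $r$. Their delays are

- $M-r^2$ for the first edge,
- $M+2rs-2r^2$ for each middle edge,
- $M+2rs-r^2$ for the last edge.

Add 1 to the delay of every edge that enters a slow gate.

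A path whose edges belong to the hyperedges $r_1,\dots,r_{k+1}$ has delay
$$(k+1)M+(\text{number of its slow gates})-\sum_{l=1}^k(r_{l+1}-r_l)^2.$$
Set the deadline to $(k+1)M+k-1$. A path is violated exactly if all $r_l$ agree and all its gates are slow. So an assignment is feasible exactly if its fast gates form a vertex cover.

#### 4.3.2 Discounted slew

Under the UGC, vertex cover in $r$-uniform hypergraphs is NP-hard to approximate within any constant below $r$ [12]. Take $r=2^{k-1}$.

Create one gate per vertex, with its weight as the cost. It is fed from the input by an edge with slew 0, whose delay is 1 if the gate is slow and 0 if it is fast.

For every hyperedge, build a complete binary tree of new gates whose leaves are the gates of its vertices. The levels of the new gates have no effect. Choose a rational $\beta\in(0,\rho]$ with $\gamma:=\beta\nu\le1/2$. The remaining edges are as follows:

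- The edge from a left child has delay $1+\beta s$ and slew 0.
- The edge from a right child has delay $\beta s$ and slew $2\nu$.
- The edge from the root to its own output has delay $\beta s$ and slew 0.

Condition (1) holds. Put $y_v=a_v+\beta s_v=(1-\gamma)a_v+\gamma b_v/\nu$. A gate $v$ with children $L$ and $R$ satisfies
$$y_v=(1-\gamma)\max\{y_L+1,\,y_R\}+\gamma\max\{y_L+1,\,y_R+2\}.$$

If all leaves below a gate of layer $l$ are slow, its value is $y_l^*=1+(l-1)(1+\gamma)$. No assignment gives a larger value.

Suppose one child has value at most $y^*_{l-1}-\delta$, where $0<\delta\le1$. For the left child, the first maximum drops by at least $\delta$. For the right child, the second one does. In both cases $y_v\le y_l^*-\gamma\delta$.

Hence the deadline $y_k^*-\gamma^{k-1}$ is met exactly if the tree has a fast leaf. Again, the feasible assignments correspond to the vertex covers.

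This construction has fan-in two. With the bound $r-1$ of Dinur et al. [7], it shows without the UGC that every constant ratio below $2^{k-1}-1$ is NP-hard to achieve.

#### 4.3.3 Worst slew

The previous two reductions keep track of individual hyperedges. Here this is not possible in the same way, because a shared gate passes on only one slew. We reduce directly from unique games. The cyclic long code with a wildcard symbol follows Guruswami and Lee [10] and Lee [14]. The gate values come from the integrality gap instances of [1], in the spirit of [11, 13].

**Two tools.** A unique game consists of a bipartite graph with sides $U$ and $W$, regular on each side, and a permutation $\pi_{uw}$ of $[R]$ for every edge. A labeling $L$ satisfies the edge $uw$ if $L(w)=\pi_{uw}(L(u))$.

We use the following equivalent form of the UGC ([12]; see also [18]). For every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish two cases:

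- **Yes:** some labeling satisfies all edges incident with a set $W'\subseteq W$ of size at least $(1-\zeta)|W|$.
- **No:** no labeling satisfies more than a $\zeta$ fraction of the edges.

Let $\Omega=\mathbb Z_q\cup\{*\}$, with the uniform measure. Call $x,x'\in\Omega^R$ *compatible* if in every coordinate they agree or one of them is $*$. A *shift* adds the same element of $\mathbb Z_q$ to all entries other than $*$.

**Lemma 6** (a consequence of Dinur, Mossel, and Regev [8, Theorem 3.1]). *For every $q\ge2$ and $\delta>0$ there is an $N$ with the following property. For every $R$, each set $A\subseteq\Omega^R$ can be given a list of at most $N$ coordinates such that any two sets of density at least $\delta$ with disjoint lists contain a compatible pair. The lists are unchanged by shifts and commute with permutations of the coordinates.*

*Proof.* The cited theorem concerns a symmetric Markov operator $P$ whose nontrivial eigenvalues have absolute value less than 1. It provides $d$ and $\delta'>0$, independent of $R$, with the following property. If $A$ and $A'$ have density at least $\delta$, and no coordinate has degree-$\le d$ influence at least $\delta'$ on both indicator functions, then $\langle1_A,P^{\otimes R}1_{A'}\rangle>0$.

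Take $P(a,*)=P(*,a)=1/(q+1)$ for all $a\in\Omega$, and $P(a,a)=q/(q+1)$ for $a\in\mathbb Z_q$. This chain is irreducible and aperiodic, and $P^{\otimes R}$ is supported on compatible pairs. List the coordinates of degree-$\le d$ influence at least $\delta'$. These influences sum to at most $d$, so $N=d/\delta'$ suffices. □

**The circuit.** We use a parameter $h\in\{1,\dots,k\}$. Theorem 5 needs $h=k$, and Section 5.1 needs smaller values.

There are $k$ *arms*. Arm $i$ has the *positions* $(i,1),\dots,(i,\min\{i,h\})$, the last of which is its *head*. Let
$$K=\sum_{i=1}^k\min\{i,h\}$$
be the number of positions. Choose an even $J\ge2$ and put $q=KJ/2$. Since $k\ge3$, we have $K\ge2h$ and hence $hJ\le q$.

There is a gate $(t,j,w,x)$ for every position $t$, *value* $j\in\{0,\dots,J\}$, vertex $w\in W$, and point $x\in\Omega^R$. Accelerating it costs 1 if $j\ge1$, and $2q$ if $j=0$. Below, all total costs are divided by $|W|\,|\Omega|^R$. Gates at head positions are called heads.

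Write $(w,x)\to_m(w',x')$ if $w$ and $w'$ have a common neighbor $u$ such that, for every $\alpha\in[R]$, either
$$x'_{\pi_{uw'}(\alpha)}=x_{\pi_{uw}(\alpha)}+m\quad\text{in }\mathbb Z_q,$$
or one of these two entries is $*$. The circuit has one input, one output, and two kinds of edges.

- *Side edges* lead from the input to every gate at a position $(i,1)$. They also lead from $((i,l-1),j,w,x)$ to $((i,l),j',w',x')$ whenever $(w,x)\to_{j'}(w',x')$.
- *Main edges* carry a label $\theta\in\{0,\dots,q\}$. Such an edge leads from a head of arm $i$ to a head of arm $i+1$ whenever their last two components satisfy $(w,x)\to_{-\theta}(w',x')$. Every head of arm $k$ has a main edge to the output for each $\theta$.

The circuit has depth $k$. The idea is that slews add up the values along each arm, and main edges convert these sums into delay.

Given an assignment, call a gate *$c$-fed* if it is the end of a path of side edges from the input whose gates are all slow and have total value $c$.

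Heads of arm 1 and all gates that are not heads are *$0$-late*. Any other head, or the output, is *$c$-late* if it has an entering main edge with some label $\theta$ whose tail is $\theta$-fed and $(c-\theta)$-late.

**Lemma 7.** *Let $\zeta$ be sufficiently small in terms of $k$, $h$, and $J$.*

*(a) In the Yes case, there are an assignment of cost at most $J+4K$ and numbers $\sigma(v),\lambda(v)\in\{0,\dots,q-1\}$, with $\sigma=0$ at the input, such that the following holds. For every edge $(f,g)$ in which $g$ is a slow gate or the output:*

- *if it is a side edge and $g$ has value $j$, then $\sigma(g)\ge\sigma(f)+j$;*
- *if it is a main edge with label $\theta\le\sigma(f)$, then $\lambda(g)\ge\lambda(f)+\theta$.*

*(b) In the No case, under every assignment of cost less than $q-3$, the output is $c$-late for some $c\ge q$.*

*Proof.* (a) Let $L$ and $W'$ be as in the Yes case. Give the gate $g=(t,j,w,x)$ the *phase* $\omega(g)=x_{L(w)}$ if $w\in W'$, and $\omega(g)=*$ otherwise. Identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$. Make $g$ fast exactly if $\omega(g)=*$ or $\omega(g)<j$.

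For $\zeta\le1/(3q)$, the cost per position is at most
$$\sum_{j=1}^J\frac{j+1}{q+1}+\frac{2q}{q+1}+\zeta(J+2q)\le\frac{J+3}{K}+3.$$
So the total cost is at most $J+4K$.

If $\omega(g)\neq*$, set $\sigma(g)=\omega(g)$ and $\lambda(g)=q-1-\omega(g)$. Set $\lambda=q-1$ at the output. All remaining numbers are 0.

Consider a side edge $(f,g)$ with $g$ slow of value $j$. Then $\sigma(g)=\omega(g)\ge j$, which suffices if $f$ is the input or has phase $*$. Otherwise, apply the definition of $\to_j$ with $\alpha=L(u)$. It gives $\omega(f)\equiv\omega(g)-j \pmod q$. Since $\omega(g)\ge j$, this is an equality of integers.

Now consider a main edge with $\theta\le\sigma(f)$. If $\omega(f)=*$, then $\lambda(f)+\theta=0$. Otherwise,
$$\lambda(f)+\theta=q-1-(\omega(f)-\theta)\le q-1,$$
which suffices if $g$ is the output. If $g$ is a slow gate, then $\omega(g)\equiv\omega(f)-\theta \pmod q$. This is again an equality of integers, so $\lambda(g)=\lambda(f)+\theta$.

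(b) Fix an assignment under which the output is not $c$-late for any $c\ge q$. Put $\delta=1/(3q)$.

Let $m_t(w)$ be the largest $j$ for which at least a $3\delta$ fraction of the gates $(t,j,w,\cdot)$ is slow. If there is no such $j$, put $m_t(w)=-2q$. In both cases, the choice of gate costs gives
$$\mathrm{cost}\ge(1-3\delta)\sum_t\bigl(J-\mathbb E_w\,m_t(w)\bigr). \tag{4}$$

Whenever $m_t(w)\ge0$, consider the points $x$ for which the gate $(t,m_t(w),w,x)$ is slow. For $c,c'\in\{0,\dots,2q\}$ we define three subsets of these points:

- $X(t,w,c)$, where the gate is not $c$-fed;
- $Y(t,w,c')$, where it is not $c'$-late;
- $Z(t,w,c,c')$, where it is both $c$-fed and $c'$-late.

Let $\Lambda(w)$ be the union of the lists that Lemma 6 gives to all these sets. Its size is bounded by a number $N'$ that depends only on $k$, $h$, and $J$.

Choose $u\in U$ uniformly, and for each position $t$ choose an independent uniform neighbor $w_t$ of $u$. By regularity, each $w_t$ is uniform in $W$. Two distinct positions $t,t'$ *collide* if $\pi_{uw_t}^{-1}(\Lambda(w_t))$ and $\pi_{uw_{t'}}^{-1}(\Lambda(w_{t'}))$ intersect.

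To bound the probability of a collision, label each $w$ with a uniform element of $\Lambda(w)$. Independently, let each $u$ choose a uniform neighbor $w'$ and take a uniform label from $\pi_{uw'}^{-1}(\Lambda(w'))$. Use arbitrary labels for empty lists. The expected fraction of satisfied edges is at least $\Pr[t,t'\text{ collide}]/N'^2$. In the No case, some pair therefore collides with probability at most $K^2N'^2\zeta$. We choose $\zeta$ so that this is at most $1/q$.

We claim that, if no pair collides,
$$\sum_t m_t(w_t)<q. \tag{5}$$
If some term equals $-2q$, the sum is at most $KJ-2q=0$. So assume that all terms are nonnegative.

Let $c_t$ be the sum of the terms in the arm of $t$, up to and including $t$. For a head position $t$, let $c'_t$ be the sum of the terms in all earlier arms. For other positions put $c'_t=0$. We show by induction that
$$Z_t:=Z(t,w_t,c_t,c'_t)$$
has density at least $\delta$. The slow points have density at least $3\delta$. It thus suffices to show that $X(t,w_t,c_t)$ and $Y(t,w_t,c'_t)$ both have density less than $\delta$.

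If $t$ is the first position of its arm, then $X(t,w_t,c_t)$ is empty. Otherwise let $t^-$ be the preceding position, and suppose this set has density at least $\delta$. Permute the coordinates of both $Z_{t^-}$ and $X(t,w_t,c_t)$ according to their edges to $u$, and shift the former set by $m_t(w_t)$. As $t^-$ and $t$ do not collide, Lemma 6 gives a compatible pair. This is a side edge from a gate represented in $Z_{t^-}$ to a gate represented in $X(t,w_t,c_t)$. The latter gate is then $c_t$-fed, a contradiction.

The set $Y(t,w_t,c'_t)$ is empty unless $t$ is the head position of an arm $i\ge2$. In that case let $t'$ be the head position of arm $i-1$, and put $\theta=c_{t'}\le hJ\le q$. If the set had density at least $\delta$, the same argument with shift $-\theta$ would give a main edge with label $\theta$ from $Z_{t'}$ into it. The head of this edge would be $(c'_{t'}+\theta)$-late. Since $c'_{t'}+\theta=c'_t$, this is again a contradiction. The induction is complete.

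In particular, $Z_t$ is nonempty for the head position $t$ of arm $k$. So the output is $c$-late for $c=\sum_t m_t(w_t)$, which proves (5).

The sum in (5) never exceeds $2q$, so its expectation is at most $q+2$. By (4), the cost is at least $(1-1/q)(q-2)\ge q-3$. □

**Delays and slews.** We encode a sum $c$ at a position $(i,l)$ by a slew $F_l(c)$. The functions $F_l$ are increasing, map $\{0,\dots,q\}$ into $[0,1]$, and satisfy $F_0(0)=0$. We require two properties.

- **(E1)** Side edges have delay 0. A side edge into a slow gate of value $j$ at a position $(i,l)$ maps the slew $F_{l-1}(c)$ to $F_l(c+j)$. If the gate is fast, the edge maps every slew in $[0,1]$ to at most $F_l(0)$.
- **(E2)** Main edges have output slew 0. A main edge with label $\theta$ and tail at a position $(i,l)$ has delay $M+\theta+\Phi_{l,\theta}(s)$, reduced by $2q$ if it enters a fast gate. The function $\Phi_{l,\theta}$ is nondecreasing and is nonpositive on $[0,1]$. It satisfies
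$$\Phi_{l,\theta}(F_l(\theta))\ge-\frac1{2k},\qquad \Phi_{l,\theta}(F_l(\theta-1))\le-2q\ \text{ if }\theta\ge1.$$

The constant $M$ is chosen so that all delays are nonnegative. The deadline is $kM+q-1$.

**Lemma 8.** *Assume (E1) and (E2), with the worst-slew timer. The assignment of Lemma 7(a) and the all-fast assignment are feasible. If the output is $c$-late for some $c\ge q$, the deadline is missed by at least $1/2$.*

*Proof.* Treat the output as a slow head of arm $k+1$. For the assignment of Lemma 7(a), induction with (E1) gives $s_g\le F_l(\sigma(g))$ for every gate $g$ at a position $(i,l)$.

We claim that each head $g$ of arm $i$ has $a_g\le(i-1)M+\lambda(g)$. Side edges deliver the arrival time 0. Consider a main edge $(f,g)$ with label $\theta$, and assume the claim for $f$.

- If $g$ is fast or $\theta>\sigma(f)$, the edge delivers at most $(i-1)M+\lambda(f)+\theta-2q\le(i-1)M$.
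- Otherwise it delivers at most $(i-1)M+\lambda(f)+\theta\le(i-1)M+\lambda(g)$.

This proves the claim, so the deadline is met. The same argument applies to the all-fast assignment with $\sigma=\lambda=0$.

For the last statement, a $\theta$-fed gate is slow, and by (E1) its slew is at least $F_l(\theta)$. Trace the definition of lateness back from the output. We obtain $k$ main edges whose labels sum to $c$, each with delay at least $M+\theta-1/(2k)$. The arrival time is at least $kM+q-1/2$. □

It remains to satisfy (E1) and (E2) with affine functions. Put $H=2kq$ and $\rho_j=\rho H^{-2j}$, and define
$$F_l(c)=1-\rho^lH^{-2c},\qquad \Phi_{l,\theta}(s)=-(1-s)\,H^{2\theta-1}\rho^{-l}.$$
A side edge into a gate of value $j$ has output slew $1-\rho_j+\rho_js$ if the gate is slow, and $\rho_js$ if it is fast.

The first of these maps $F_{l-1}(c)$ to $F_l(c+j)$. On $[0,1]$ the second is at most $\rho\le1-\rho^l$. So (E1) holds. The two values of $\Phi_{l,\theta}$ in (E2) are $-1/H$ and $-H$, as required. All slew slopes are at most $\rho$, and scaling makes the delay slopes at most $\rho$.

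Take $h=k$, so that $K=k(k+1)/2$. For fixed $k$ and $J$, the reduction takes polynomial time. By Lemmas 7 and 8, it is NP-hard to distinguish an optimum of at most $J+4K$ from an optimum of at least $KJ/2-3$. The quotient tends to $K/2=k(k+1)/4$ as $J\to\infty$. This completes the proof of Theorem 5. □

## 5 VARIANTS

### 5.1 Allowing small timing violations

If gates attenuate differences in slew, distant side inputs have little influence. We now show how much this helps when a small violation is acceptable.

Fix a rational $\rho\in(0,1)$. Call an instance *$\rho$-contracting* if all slews that can occur lie in $[0,1]$, every $S_e$ is $\rho$-Lipschitz in $s$, and every $D_e$ is 1-Lipschitz in $s$. An algorithm has *tolerance* $\varepsilon$ if it may miss each deadline by at most $\varepsilon$. Its cost is still compared with that of the cheapest feasible assignment.

**Theorem 9.** *Consider the worst-slew timer on $\rho$-contracting instances of depth $k\ge3$, and let $1\le h\le k$.*

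*(a) If $\varepsilon\ge k\rho^h$, the ratio $kh$ can be achieved with tolerance $\varepsilon$ in polynomial time, given access to the signals computed by the timer.*

*(b) Assume the UGC and let $k$ be fixed. If $\varepsilon<\rho^h/(16k^8)$, it is NP-hard to achieve a ratio below $kh/10$ with tolerance $\varepsilon$.*

*Proof.* (a) Suppose $\varphi$ misses a deadline by more than $\varepsilon$. In the proof of Lemma 3, keep only the last $h$ gates of each path $R_i$. This gives a set $C$ of at most $kh$ gates.

Under $\varphi_C$, the slew entering the retained part of $R_i$ drops by at most 1. So the slew at $g_i$ drops by at most $\rho^h$, and it does not drop if all of $R_i$ is retained. The arrival time at the output drops by at most $k\rho^h\le\varepsilon$. Thus $\varphi_C$ is infeasible.

Now apply Lemma 2 with all gates in one layer of weight $kh$, so that $\tau=kh$. Return the rounded assignment if it is within the tolerance. Otherwise return inequality (3) for $\varphi_C$, which is violated. The rest of the proof of Theorem 1 is unchanged.

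(b) Use the circuit of Section 4.3.3 with $J=4K$, so that $q=2K^2$. Define
$$F_l(c)=\rho^lc/q,\qquad\Phi_{l,\theta}(s)=\min\{0,\ 2q(qs\rho^{-l}-\theta)\}.$$
A side edge into a gate of value $j$ at a position $(i,l)$ has output slew $\rho s+\rho^lj/q$ if the gate is slow, and 0 if it is fast. Then (E1) and (E2) hold. All slews are at most 1 because $hJ\le q$.

Scale delays and the deadline by $\rho^h/(2q^2)$. The instance is now $\rho$-contracting, and the violation in Lemma 8 becomes at least $\rho^h/(4q^2)\ge\rho^h/(16k^8)$. The quotient of the costs in Lemma 7 is
$$\frac{2K^2-3}{8K}\ge\frac K5\ge\frac{kh}{10}.\qquad\square$$

Together with Corollary 4, this determines the best ratio up to an absolute constant factor whenever $0<\varepsilon\le(\rho/(16k^8))^2$. Under the UGC and P ≠ NP, it is
$$\Theta\bigl(k\min\{k,\ \log_{1/\rho}(1/\varepsilon)\}\bigr).$$

### 5.2 Keeping the slew of the latest signal

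A fourth rule keeps the latest incoming signal together with its own slew. This timer is not monotone, since accelerating one signal can expose another with a larger slew.

**Proposition 10.** *For this timer, it is NP-hard to decide whether the optimum cost is zero, even for depth three and $z=2$.*

*Proof.* We reduce from 3-SAT. All deadlines are 2. Delays and slews that are not specified are 0.

For every variable create a path from the input through two gates $g$ and $\bar g$ to an output. The edge into $g$ has delay 1 if $g$ is slow, and the edge into $\bar g$ has delay 2 if $\bar g$ is slow. The deadline allows at most one of the two gates to be slow. They represent the positive and the negative literal, and a slow gate means that its literal is true.

Every clause has a gate with an entering edge from each of its literal gates. This edge has delay 1 for a positive literal and delay 0 for a negative one. Its signal arrives at time 2 if the literal is true, and by time 1 otherwise.

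Finally, a guard gate fed from the input has slew 1 if it is slow and 0 if it is fast. It feeds every clause gate through an edge with delay $3/2$ and output slew $s$. Every clause gate leads to an output through an edge with delay $s$. Accelerating the guard costs 1, and all other gates are free.

A clause with a true literal keeps the signal $(2,0)$ and meets its deadline. Any other clause keeps the guard's signal, and it meets its deadline exactly if the guard is fast. Hence the all-fast assignment is feasible, and cost zero is possible exactly if the formula is satisfiable. □

### 5.3 A primal-dual variant

The ellipsoid method can be avoided at a loss of at most a factor two. The analysis of the primal-dual algorithm in [6], which adapts that of Bar-Yehuda and Even [2], uses only two facts about a violated path. It has at most $k$ gates, and every feasible assignment is faster than the current one on at least one of them.

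The witnesses traced in Lemma 3 have the second property and contain at most $\sum_lp_l\le2\tau(p)$ gates. Running the algorithm of [6] on these witnesses in place of paths therefore gives the ratio $k(k+1)/2$ for worst slew and $2^k-1$ for discounted slew. It needs at most $z-1$ iterations per gate. Each consists of one timing analysis, one backward traversal, and the update of the reduced costs.

## 6 CONCLUSIONS

For monotone delay and slew functions, and assuming the UGC and P ≠ NP, we determined the best polynomial-time ratio for $V_t$ optimization under three timers. It is linear in the depth for path-based timing, quadratic for worst slew, and exponential for discounted slew under condition (1).

The proof of Lemma 3 also shows that both merged timers report arrival times at least as large as the path-based ones. Their optimum cost is therefore never smaller. Wherever path-based sign-off is accepted, it offers both the lowest optimum and the best approximation guarantee of the three.

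Our results concern the worst case over arbitrary cell libraries, and we have not evaluated the algorithms experimentally. The quadratic lower bound uses unbounded fan-in. The best ratio for worst-slew timing with bounded fan-in remains open.
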